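\documentclass[preprint]{elsarticle}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bfe}{{\bs e}}
\newcommand{\bff}{{\bs f}}
\newcommand{\bfg}{{\bs g}}
\newcommand{\bfp}{{\bs p}}
\newcommand{\bfv}{{\bs v}}
\newcommand{\bfx}{{\bs x}}
\newcommand{\bfy}{{\bs y}}
\newcommand{\bfz}{{\bs z}}
\newcommand{\bfA}{{\bs A}}
\newcommand{\bfE}{{\bs E}}
\newcommand{\bfF}{{\bs F}}
\newcommand{\bfJ}{{\bs J}}
\newcommand{\bfU}{{\bs U}}
\newcommand{\bfX}{{\bs X}}
\newcommand{\bfxi}{{\bs\xi}}
\newcommand{\xhat}{\widehat{\bfx}}
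\newcommand{\eps}{\varepsilon}
\newcommand{\epsr}{\eps_r}
\newcommand{\Meps}{\mathbb{M}^\eps}
\newcommand{\meps}{m^\eps}
\newcommand{\BR}{{B_R(0)}}
\newcommand{\Drho}{{D_\rho}}
\newcommand{\Ei}{\bfE^i}
\newcommand{\Es}{\bfE^s_\rho}
\newcommand{\Et}{\bfE_\rho}
\newcommand{\Einf}{\bfE^\infty_\rho}
\newcommand{\Wxi}{W_\rho^{(\bfxi)}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\di}{\partial}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{A short proof of the asymptotic representation formula\\
  for thin metallic nanowires}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
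  To leading order, the far field scattered by a thin metallic nanowire
  is an integral along its spine curve that involves an electric
  polarization tensor.
  The known justification of this formula rests on the general theory
  of low volume scatterers, and a separate analysis is needed to
  identify the tensor.
  In this work we give a direct proof.
  Absorption in the metal bounds the scattered field.
  After stretching the cross-section to unit size, every weak limit of
  this field solves a planar electrostatic problem with a unique
  solution.
  This single passage to the limit yields both the formula and the
  explicit polarization tensor for bent and twisted wires of arbitrary
  cross-section.
  The convergence is uniform over bounded sets of incident fields.
\end{abstract}

\maketitle

{\small\noindent
  Mathematics subject classifications (MSC2010): 35C20, (35Q61, 78A45)
  \\\noindent
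  Short title: The asymptotic formula for metallic nanowires
}

\section{Introduction}
Asymptotic representation formulas replace the scattering problem for a
thin wire by a line integral, and this makes iterative shape
reconstruction and shape optimization affordable
\cite{AreGriKno21,CapGriKno21}.
Fernandez-Corbaton, Griesmaier, Kn\"oller, and Rockstuhl \cite{FGKR23}
have used such a formula to design silver and gold nanowires with large
electromagnetic chirality.
Their method is founded on \cite[Thm.~2.3]{FGKR23}, which gives the
leading term of the electric far field pattern for permittivities with
negative real and positive imaginary part, and on the explicit
expression \cite[(2.22)]{FGKR23} for the polarization tensor in that
term.

The only proof of these results that we know of has four stages.
It starts from the perturbation formula for Maxwell boundary value
problems with general inclusions of low volume \cite{AlbCap18,Gri11},
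which builds on the electrostatic theory of Capdeboscq and Vogelius
\cite{CapVog03}.
Second, this formula is transferred to free space by an integral
equation technique \cite[Thm.~3.1]{CapGriKno21}.
At this point the polarization tensor is known only as a limit of
three-dimensional corrector potentials.
In the third stage these potentials are estimated to find the quadratic
form of the tensor in tangential and in normal directions; this was done
for straight wires in \cite{BerCapdeGFra09} and for curved ones in
\cite[Sec.~4]{CapGriKno21}.
Finally, these arguments are carried over to metals in \cite{FGKR23},
where the mixed entries of the tensor are shown to vanish by means of
complex polarization tensor bounds and the min-max principle.
See also the thesis \cite{Kno23} on this subject.

In this work we use none of these stages.
Since a metal absorbs, the Lax--Milgram lemma gives existence,
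uniqueness, and a bound for the scattered field that is proportional to
the thickness of the wire.
This is exactly what is needed to take a weak limit in stretched
coordinates.
Curvature, twist, and wave number disappear from the equations in the
limit, and a planar problem is left on each normal plane.
The far field depends linearly on the field inside the wire, so weak
convergence is enough, and no approximate solution has to be constructed
or compared with the true one.
From scattering theory we only need the textbook solution of Maxwell's
equations with a given source in free space.

Both ingredients have precedents.
The bound in terms of $|\epsr-1|^2/\imag(\epsr)$, where $\epsr$ is the
relative permittivity, is the energy argument that Miller et al.\
\cite{MilEtAl16} used to limit the optical response of lossy bodies.
Passing to the limit in stretched coordinates is a standard method of
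dimension reduction.
In micromagnetics it has been applied to the stray field of thin films
by Gioia and James \cite{GioJam97}, and thin wires have been treated by
Slastikov and Sonnenberg \cite{SlaSon12}.
Our contribution is the observation that the first idea makes the second
applicable directly to the Maxwell scattering problem.

We describe the setting and state the theorem in the next section.
Section~\ref{sec:Coercive} treats the scattering problem and the planar
problem by the Lax--Milgram lemma.
In Section~\ref{sec:Limit} we pass to the limit and complete the proof.

\section{The scattering problem and the asymptotic formula}
\label{sec:Setting}
Let the \emph{spine curve} $\Gamma\subset\BR\subset\R^3$ be a simple
curve with arc-length parametrization $\bfp\in C^2([0,L],\R^3)$, and let
$V=[\bs t\,|\,\bs n\,|\,\bs b]\in C^1([0,L],\mathrm{SO}(3))$ be any frame
with $\bs t=\bfp'$.
The twisting of the wire is part of this frame.
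We set
\begin{equation*}
  \bfX(s,\bfz) \,:=\, \bfp(s)+z_1\bs n(s)+z_2\bs b(s) \,,
  \qquad s\in[0,L] \,,\; \bfz\in\R^2 \,,
\end{equation*}
so that the Jacobian matrix satisfies
\begin{equation}
  \label{eq:DX}
  D\bfX(s,\bfz) \,=\, V(s)+O(|\bfz|) \qquad\text{uniformly in } s \,.
\end{equation}
Let $B_r'(0)\subset\R^2$ denote the disk of radius $r$.
By the inverse function theorem and compactness we can fix $r>0$ so small
that $\bfX$ is a $C^1$-diffeomorphism of $(0,L)\times B_r'(0)$ onto its
image, with $1/2\leq\det D\bfX\leq2$, and that the closure $K$ of this
image lies in $\BR$.
Given a measurable \emph{rescaled cross-section} $B'\subseteq B_1'(0)$ of
area $|B'|>0$, the \emph{nanowire} is
\begin{equation*}
  \Drho \,:=\, \bfX\bigl((0,L)\times\rho B'\bigr) \,, \qquad 0<\rho<r \,.
\end{equation*}
By \eqref{eq:DX} its volume is $|\Drho|=\rho^2L|B'|(1+O(\rho))$.

The wire has \emph{relative electric permittivity} $\epsr\in\C$ with
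$\imag(\epsr)>0$.
Writing $\chi$ for indicator functions, we abbreviate
\begin{equation*}
  q \,:=\, \epsr-1 \,, \qquad
  a_\rho \,:=\, 1+q\chi_\Drho \quad\text{on } \R^3 \,, \qquad
  a \,:=\, 1+q\chi_{B'} \quad\text{on } \R^2 \,.
\end{equation*}
Dot products are bilinear, differential equations hold in the sense of
distributions, and $C$ denotes constants that do not depend on $\rho$.
Fix a wave number $k>0$.
An \emph{incident field} $\Ei$ solves $\curl\curl\Ei=k^2\Ei$ in $\R^3$.
It is divergence free, and its components are smooth solutions of the
Helmholtz equation.
The \emph{total field} $\Et=\Ei+\Es\in H_{\mathrm{loc}}(\curl;\R^3)$ is
required to satisfy
\begin{equation}
  \label{eq:Scattering}
  \curl\curl\Et-k^2a_\rho\Et \,=\, 0 \quad\text{in } \R^3 \,, \qquad
  \curl\Es\times\xhat-\rmi k\Es \,=\, o(|\bfx|^{-1})
  \quad\text{as } |\bfx|\to\infty \,,
\end{equation}
uniformly in $\xhat=\bfx/|\bfx|\in S^2$.
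Fields with the second property are called \emph{radiating}.
The \emph{far field pattern} $\Einf$ is defined by
$\Es(\bfx)=\frac{\rme^{\rmi k|\bfx|}}{4\pi|\bfx|}
\bigl(\Einf(\xhat)+O(|\bfx|^{-1})\bigr)$.

We recall the definition of the polarization tensor from
\cite[(2.12)--(2.13)]{FGKR23}.
For $\bfxi\in S^2$ the \emph{corrector potential} $\Wxi\in H^1_0(\BR)$
solves
\begin{equation}
  \label{eq:Corrector}
  \dive\bigl(a_\rho\nabla\Wxi+q\chi_\Drho\bfxi\bigr) \,=\, 0
  \qquad\text{in } \BR \,.
\end{equation}
The \emph{electric polarization tensor} is the symmetric matrix field
$\Meps\in L^2(\Gamma,\C^{3\times3})$ with
\begin{equation}
  \label{eq:DefPolTen}
  \frac1L\int_\Gamma\bfxi\cdot\Meps\bfxi\,\psi\dif s
  \,=\, \lim_{\rho\to0}\frac1{|\Drho|}\int_\Drho
  \bfxi\cdot\bigl(\bfxi+\nabla\Wxi\bigr)\psi\dif\bfx
  \qquad\text{for all } \bfxi\in S^2 ,\; \psi\in C(\ol{\BR}) \,.
\end{equation}
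There is at most one such field, and its existence is part of what we
prove.

To write it down, we number the components of vectors in $\C^3$ by
$0,1,2$, with standard basis $\bfe_0,\bfe_1,\bfe_2$, and we put
$\nabla':=(0,\di_{z_1},\di_{z_2})^\top$.
For $j=1,2$ let $w_j\in H^1_{\mathrm{loc}}(\R^2)$ solve
\begin{equation}
  \label{eq:wj}
  \nabla'\cdot\bigl(a\nabla'w_j+q\chi_{B'}\bfe_j\bigr) \,=\, 0
  \quad\text{in } \R^2 \,, \qquad
  w_j(\bfz)\to0 \quad\text{as } |\bfz|\to\infty \,.
\end{equation}
If $B'$ is a Lipschitz domain, this is the weak form of the transmission
problem \cite[(2.15)]{FGKR23}.
We define
\begin{equation}
  \label{eq:meps}
  \meps_{ij} \,:=\, \delta_{ij}
  +\frac1{|B'|}\int_{B'}\frac{\di w_j}{\di z_i}\dif\bfz \,,
  \quad 1\leq i,j\leq2 \,, \qquad
  M^\eps \,:=\, \begin{bmatrix} 1&0\\ 0&\meps \end{bmatrix}
  \in\C^{3\times3} \,.
\end{equation}
The unique solvability of \eqref{eq:Scattering}, \eqref{eq:Corrector},
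and \eqref{eq:wj} will be shown along the way.

\begin{theorem}
  \label{thm:Main}
  Suppose that $\imag(\epsr)>0$.
  \begin{itemize}
  \item[(a)] The electric polarization tensor exists, and
    \begin{equation}
      \label{eq:PolTen}
      \Meps(\bfp(s)) \,=\, V(s)M^\eps V(s)^\top \,, \qquad s\in(0,L) \,.
    \end{equation}
  \item[(b)] As $\rho\to0$,
    \begin{equation}
      \label{eq:Asy}
      \Einf(\xhat) \,=\, |B'|(k\rho)^2\int_\Gamma(\epsr-1)
      \rme^{-\rmi k\xhat\cdot\bfy}
      \bigl((\xhat\times\I_3)\times\xhat\bigr)
      \Meps(\bfy)\Ei(\bfy)\dif s(\bfy)+o\bigl((k\rho)^2\bigr) \,,
    \end{equation}
    where $(\xhat\times\I_3)\times\xhat=\I_3-\xhat\xhat^\top$.
    The remainder, divided by $(k\rho)^2$, tends to zero uniformly for
    $\xhat\in S^2$ and for incident fields $\Ei$ in any bounded subset of
    $H(\curl;\BR)$.
  \end{itemize}
\end{theorem}

\begin{remark}
  Choosing for $V$ the geometry adapted frame of \cite[(2.5)]{FGKR23},
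  reparametrized by arc-length, we obtain the wires of that paper up to
  null sets.
  Thus Theorem~\ref{thm:Main} contains Theorem~2.3 of \cite{FGKR23}, as
  well as Proposition~2.5, Lemma~2.6, and formula~(2.22) there.
  The further assumptions made in \cite{FGKR23}, namely that
  $\real(\epsr)<0$, that $\bfp$ is of class $C^3$, and that $B'$ is
  Lipschitz, are not needed.~\hfill$\lozenge$
\end{remark}

\section{Two coercive problems}
\label{sec:Coercive}
We use the complex Lax--Milgram lemma.
If a bounded sesquilinear form $\mathfrak b$ on a Hilbert space satisfies
$|\mathfrak b(u,u)|\geq c\|u\|^2$ with $c>0$, then for every bounded
antilinear functional $\ell$ the equation $\mathfrak b(u,\cdot)=\ell$ has
a unique solution, and $\|u\|\leq\|\ell\|/c$.

\subsection{The scattering problem}
We recall the solution of the source problem in free space.
For $\bfJ\in L^2(\BR,\C^3)$, extended by zero, the volume potential
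\begin{equation*}
  \bfA(\bfx) \,:=\, \int_\BR
  \frac{\rme^{\rmi k|\bfx-\bfy|}}{4\pi|\bfx-\bfy|}\,\bfJ(\bfy)\dif\bfy
\end{equation*}
solves $\Delta\bfA+k^2\bfA=-\bfJ$, and $\bfJ\mapsto\bfA$ is bounded into
$H^2$ of any ball \cite[Thm.~8.2]{ColKre19}.
Hence the field $\bfU=\Gcal\bfJ:=k^2\bfA+\nabla\dive\bfA$, whose curl is
$k^2\curl\bfA$, satisfies
\begin{equation}
  \label{eq:Source}
  \curl\curl\bfU-k^2\bfU \,=\, k^2\bfJ \quad\text{in } \R^3 \,, \qquad
  \|\bfU\|_{H(\curl;\BR)} \,\leq\, C\|\bfJ\|_{L^2} \,.
\end{equation}
Outside $\ol{\BR}$ it equals $\curl\curl\bfA$, a superposition of
electric dipoles.
It is therefore radiating, with far field pattern
\begin{equation}
  \label{eq:FarField}
  \bfU^\infty(\xhat) \,=\, k^2\bigl(\I_3-\xhat\xhat^\top\bigr)
  \int_\BR\rme^{-\rmi k\xhat\cdot\bfy}\bfJ(\bfy)\dif\bfy \,,
\end{equation}
and it is the only radiating solution of the equation in
\eqref{eq:Source}, because entire radiating solutions vanish (see
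\cite[Ch.~6]{ColKre19} for these facts).

The next lemma is the energy argument of \cite{MilEtAl16}, written as a
coercivity estimate.

\begin{lemma}
  \label{lmm:Bound}
  For $0<\rho<r$ the problem \eqref{eq:Scattering} has a unique solution.
  It satisfies $\Es=\Gcal(q\chi_\Drho\Et)$ and, with $C$ independent of
  $\rho$ and $\Ei$,
  \begin{equation}
    \label{eq:Bound}
    \|\Es\|_{H(\curl;\BR)} \,\leq\, C\rho\,\|\Ei\|_{C(K)} \,.
  \end{equation}
\end{lemma}

\begin{proof}
  The differential equation in \eqref{eq:Scattering} reads
  $\curl\curl\Es-k^2\Es=k^2q\chi_\Drho\Et$.
  Thus $\Et$ is a solution if and only if $\Es=\Gcal\bfJ$, where
  $\bfJ\in L^2(\Drho,\C^3)$ solves
  \begin{equation}
    \label{eq:VIE}
    q^{-1}\bfJ-\Gcal\bfJ \,=\, \Ei \qquad\text{in } \Drho \,.
  \end{equation}
  Let $\bfJ\in L^2(\Drho,\C^3)$ be arbitrary and $\bfU=\Gcal\bfJ$.
  Multiplying \eqref{eq:Source} by $\ol\bfU$ and integrating by parts over
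  $B_T(0)$, $T>R$, gives
  \begin{equation*}
    k^2\int_\Drho\bfJ\cdot\ol\bfU\dif\bfx
    \,=\, \int_{B_T(0)}\bigl(|\curl\bfU|^2-k^2|\bfU|^2\bigr)\dif\bfx
    +\int_{\di B_T(0)}(\xhat\times\curl\bfU)\cdot\ol\bfU\dif s \,.
  \end{equation*}
  Since $\bfU$ is radiating and of order $|\bfx|^{-1}$, the last integral
  is $-\rmi k\int_{\di B_T(0)}|\bfU|^2\dif s+o(1)$ as $T\to\infty$.
  So the left hand side has nonpositive imaginary part, that is,
  $\imag\int_\Drho\Gcal\bfJ\cdot\ol\bfJ\dif\bfx\geq0$.
  Consequently,
  \begin{equation*}
    -\imag\int_\Drho\bigl(q^{-1}\bfJ-\Gcal\bfJ\bigr)\cdot\ol\bfJ\dif\bfx
    \,\geq\, \frac{\imag(\epsr)}{|q|^2}\,\|\bfJ\|^2_{L^2(\Drho)} \,.
  \end{equation*}
  By the Lax--Milgram lemma \eqref{eq:VIE} has a unique solution, and
  $\|\bfJ\|_{L^2(\Drho)}\leq\frac{|q|^2}{\imag(\epsr)}\|\Ei\|_{L^2(\Drho)}$.
  Now \eqref{eq:Bound} follows from \eqref{eq:Source} and
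  $|\Drho|\leq C\rho^2$.
\end{proof}

\subsection{The problem on the cross-section}
Let $d>0$ be the distance from $0$ to the segment joining $1$ and $\epsr$
in $\C$.
Weighted averages of $a$ and of $a_\rho$ lie on this segment.
Hence square integrable fields $\bfg$ on $\R^2$ and on $\BR$,
respectively, satisfy
\begin{equation}
  \label{eq:Coercive}
  \Bigl|\int_{\R^2}a|\bfg|^2\dif\bfz\Bigr| \,\geq\, d\,\|\bfg\|_{L^2}^2 \,,
  \qquad
  \Bigl|\int_\BR a_\rho|\bfg|^2\dif\bfx\Bigr| \,\geq\, d\,\|\bfg\|_{L^2}^2 \,.
\end{equation}

\begin{lemma}
  \label{lmm:Planar}
  The problems \eqref{eq:wj} have unique solutions, and $M^\eps$ is
  symmetric.
  For each $\bff\in\C^3$ there is exactly one $\bfv\in L^2(\R^2,\C^3)$ with
  \begin{equation}
    \label{eq:Planar}
    \nabla'\times\bfv \,=\, 0 \,, \qquad
    \nabla'\cdot\bigl(a\bfv+q\chi_{B'}\bff\bigr) \,=\, 0
    \qquad\text{in } \R^2 \,,
  \end{equation}
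  and this field satisfies
  \begin{equation}
    \label{eq:Mean}
    \int_{B'}(\bff+\bfv)\dif\bfz \,=\, |B'|\,M^\eps\bff \,.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\Hcal$ be the closed subspace of all $\bfg\in L^2(\R^2,\C^3)$ with
  $\nabla'\times\bfg=0$.
  These are the fields whose Fourier transform at $\bs\zeta$ is a multiple
  of $(0,\zeta_1,\zeta_2)^\top$ for a.e.\ $\bs\zeta\in\R^2$.
  Hence $g_0=0$ for $\bfg\in\Hcal$, and by Plancherel's theorem
  $\Hcal^\perp$ consists of the fields with $\nabla'\cdot\bfg=0$.
  Thus \eqref{eq:Planar} says that $\bfv\in\Hcal$ and
  \begin{equation}
    \label{eq:PlanarWeak}
    \int_{\R^2}a\,\bfv\cdot\ol\bfg\dif\bfz
    \,=\, -q\int_{B'}\bff\cdot\ol\bfg\dif\bfz
    \qquad\text{for all } \bfg\in\Hcal \,.
  \end{equation}
  This has a unique solution by \eqref{eq:Coercive} and the Lax--Milgram
  lemma.

  For $\bff=\bfe_0$ the right hand side vanishes, so $\bfv=0$.
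  For $\bff=\bfe_j$, $j=1,2$, the curl free field $\bfv$ is the gradient
  $\nabla'w$ of some $w\in H^1_{\mathrm{loc}}(\R^2)$, which is unique up to
  a constant and harmonic for $|\bfz|>1$.
  A function that is harmonic for $|\bfz|>1$ has a square integrable
  gradient near infinity if and only if it has a finite limit there; both
  mean that its expansion in polar coordinates has no logarithmic and no
  growing terms.
  Therefore \eqref{eq:wj} has exactly one solution, and $\bfv=\nabla'w_j$.
  By \eqref{eq:meps} and linearity we obtain \eqref{eq:Mean}.
  Finally, \eqref{eq:PlanarWeak} with $\bff=\bfe_j$ and
  $\ol\bfg=\nabla'w_i$ gives
  $q\int_{B'}\di_{z_j}w_i\dif\bfz
  =-\int_{\R^2}a\nabla'w_j\cdot\nabla'w_i\dif\bfz$,
  which is symmetric in $i$ and $j$.
\end{proof}

\section{The thin wire limit}
\label{sec:Limit}
In this section $\Meps$ stands for the right hand side of
\eqref{eq:PolTen}.
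Both parts of Theorem~\ref{thm:Main} follow from the next statement, in
which $\bfF$ plays the role of an applied field and $\bfU_\rho$ that of
the response of the wire.

\begin{proposition}
  \label{pro:Limit}
  Let $\bfF\in C(K,\C^3)$, and suppose that the fields
  $\bfU_\rho\in H(\curl;\BR)$, $0<\rho<r$, satisfy
  \begin{equation}
    \label{eq:Hypotheses}
    \|\bfU_\rho\|_{H(\curl;\BR)} \,\leq\, C\rho \,, \qquad
    \dive\bigl(a_\rho\bfU_\rho+q\chi_\Drho\bfF\bigr) \,=\, 0
    \quad\text{in } \BR \,.
  \end{equation}
  Then, for every $\psi\in C(K)$,
  \begin{equation}
    \label{eq:Limit}
    \lim_{\rho\to0}\frac1{\rho^2}\int_\Drho(\bfF+\bfU_\rho)\,\psi\dif\bfx
    \,=\, |B'|\int_\Gamma\Meps\bfF\,\psi\dif s \,.
  \end{equation}
\end{proposition}

\begin{proof}
  We use the stretched coordinates $\bfX_\rho(s,\bfz):=\bfX(s,\rho\bfz)$ on
  the cylinders $Z_\rho:=(0,L)\times B'_{r/\rho}(0)$, which exhaust the
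  slab $Z:=(0,L)\times\R^2$.
  In these coordinates the wire is $(0,L)\times B'$, and
  \begin{equation*}
    D\bfX_\rho(s,\bfz) \,=\, D\bfX(s,\rho\bfz)\,\mathrm{diag}(1,\rho,\rho) \,,
    \qquad \dif\bfx \,=\, \rho^2j_\rho\dif s\dif\bfz \,,
  \end{equation*}
  where $1/2\leq j_\rho\leq2$, and $j_\rho\to1$ uniformly on bounded sets
  by \eqref{eq:DX}.
  Define
  \begin{equation*}
    \bfv_\rho \,:=\, V^\top(\bfU_\rho\circ\bfX_\rho) \quad\text{on } Z_\rho \,,
    \qquad \bfv_\rho \,:=\, 0 \quad\text{on } Z\setminus Z_\rho \,,
    \qquad \bff(s) \,:=\, V(s)^\top\bfF(\bfp(s)) \,.
  \end{equation*}
  Then
  $\|\bfv_\rho\|_{L^2(Z)}^2\leq2\rho^{-2}\|\bfU_\rho\|_{L^2(\BR)}^2\leq C$.
  Let $\bfv$ be the weak limit of $\bfv_\rho$ in $L^2(Z,\C^3)$ along some
  sequence $\rho\to0$.

  To identify $\bfv$, take $\varphi\in C_c^\infty(Z)$.
  For small $\rho$ its support lies in $Z_\rho$, and
  $\varphi_\rho:=\varphi\circ\bfX_\rho^{-1}$, extended by zero, belongs to
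  $C^1_c(\BR)$.
  We have $\|\varphi_\rho\|_{L^2}\leq C\rho$.
  The chain rule, \eqref{eq:DX}, and $V^{-\top}=V$ give
  \begin{equation}
    \label{eq:Gradient}
    \rho\,(\nabla\varphi_\rho)\circ\bfX_\rho
    \,=\, D\bfX(s,\rho\bfz)^{-\top}
    \bigl(\rho\,\di_s\varphi,\,\di_{z_1}\varphi,\,\di_{z_2}\varphi\bigr)^\top
    \,\longrightarrow\, V\nabla'\varphi
  \end{equation}
  uniformly, with supports in a fixed compact set.
  By the definition of the weak curl and by \eqref{eq:Hypotheses},
  \begin{equation*}
    \frac1\rho\int_\BR\bfU_\rho\times\nabla\varphi_\rho\dif\bfx
    \,=\, \frac1\rho\int_\BR\varphi_\rho\curl\bfU_\rho\dif\bfx
    \,=\, O(\rho) \,, \qquad
    \frac1\rho\int_\BR\bigl(a_\rho\bfU_\rho+q\chi_\Drho\bfF\bigr)
    \cdot\nabla\varphi_\rho\dif\bfx \,=\, 0 \,.
  \end{equation*}
  In the two integrals containing $\nabla\varphi_\rho$ we substitute
  $\bfx=\bfX_\rho(s,\bfz)$.
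  Each integrand becomes the product of a weakly convergent factor and of
  $j_\rho$ times the left hand side of \eqref{eq:Gradient}, which converges
  strongly in $L^2(Z,\C^3)$.
  Since rotations respect dot and cross products, the limits are
  \begin{equation}
    \label{eq:LimitEquations}
    \int_Z V\bigl(\bfv\times\nabla'\varphi\bigr)\dif s\dif\bfz \,=\, 0 \,,
    \qquad
    \int_Z\bigl(a\bfv+q\chi_{B'}\bff\bigr)\cdot\nabla'\varphi\dif s\dif\bfz
    \,=\, 0 \,.
  \end{equation}

  No derivative with respect to $s$ is left.
  Choose $\varphi(s,\bfz)=\alpha(s)\beta(\bfz)$, where
  $\alpha\in C_c^\infty(0,L)$ is arbitrary and $\beta$ runs through a
  countable subset of $C_c^\infty(\R^2)$ that is dense in $H^1(\R^2)$.
  As $V(s)$ is invertible, \eqref{eq:LimitEquations} shows that, for a.e.\
  $s$, the field $\bfv(s,\cdot)\in L^2(\R^2,\C^3)$ solves \eqref{eq:Planar}
  with $\bff=\bff(s)$.
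  By Lemma~\ref{lmm:Planar} this determines $\bfv$.
  Hence the whole bounded family $\bfv_\rho$ converges weakly to $\bfv$ in
  $L^2(Z,\C^3)$.
  Using the uniform continuity of $\bfF$ and $\psi$, we conclude that
  \begin{align*}
    \frac1{\rho^2}\int_\Drho(\bfF+\bfU_\rho)\,\psi\dif\bfx
    &\,=\, \int_0^L\!\!\int_{B'}\bigl(\bfF\circ\bfX_\rho+V\bfv_\rho\bigr)
      (\psi\circ\bfX_\rho)\,j_\rho\dif\bfz\dif s \\
    &\,\longrightarrow\, \int_0^L V(s)
      \Bigl(\int_{B'}\bigl(\bff(s)+\bfv(s,\bfz)\bigr)\dif\bfz\Bigr)
      \psi(\bfp(s))\dif s \,.
  \end{align*}
  By \eqref{eq:Mean} the inner integral equals
  $|B'|M^\eps V(s)^\top\bfF(\bfp(s))$, which proves \eqref{eq:Limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
  (a)\, By \eqref{eq:Coercive} and the Lax--Milgram lemma,
  \eqref{eq:Corrector} has a unique solution in $H^1_0(\BR)$, and
  $\|\nabla\Wxi\|_{L^2}\leq d^{-1}|q|\,|\Drho|^{1/2}\leq C\rho$.
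  Gradients are curl free, so Proposition~\ref{pro:Limit} applies with
  $\bfU_\rho=\nabla\Wxi$ and $\bfF=\bfxi$.
  Taking the dot product of \eqref{eq:Limit} with $\bfxi$ and using
  $|\Drho|/\rho^2\to L|B'|$ gives \eqref{eq:DefPolTen}.
  The field $\Meps$ is symmetric by Lemma~\ref{lmm:Planar}.

  (b)\, Taking the divergence in \eqref{eq:Scattering} shows that
  $a_\rho\Et$ is divergence free, and hence so is
  $a_\rho\Et-\Ei=a_\rho\Es+q\chi_\Drho\Ei$.
  In view of \eqref{eq:Bound}, Proposition~\ref{pro:Limit} applies with
  $\bfU_\rho=\Es$ and $\bfF=\Ei$.
  Thus, for each incident field and each $\psi\in C(K)$,
  \begin{equation*}
    \Rcal_\rho(\Ei,\psi) \,:=\, \frac1{\rho^2}\int_\Drho\Et\,\psi\dif\bfx
    -|B'|\int_\Gamma\Meps\Ei\,\psi\dif s \,\longrightarrow\, 0 \,.
  \end{equation*}
  By \eqref{eq:FarField} with $\bfJ=q\chi_\Drho\Et$, the remainder in
  \eqref{eq:Asy} is exactly
  \begin{equation*}
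    (k\rho)^2q\,\bigl(\I_3-\xhat\xhat^\top\bigr)\Rcal_\rho(\Ei,\psi_{\xhat}) \,,
    \qquad\text{where }
    \psi_{\xhat}(\bfy) \,:=\, \rme^{-\rmi k\xhat\cdot\bfy} \,.
  \end{equation*}

  It remains to check uniformity.
  The maps $\Rcal_\rho$ are bilinear, and \eqref{eq:Bound} and the
  Cauchy--Schwarz inequality give
  $|\Rcal_\rho(\Ei,\psi)|\leq C\|\Ei\|_{C(K)}\|\psi\|_{C(K)}$.
  So they are equicontinuous on bounded sets, and their convergence to zero
  is uniform on sets that are totally bounded in these norms.
  The functions $\psi_{\xhat}$, $\xhat\in S^2$, form a compact subset of
  $C(K)$.
  A set of incident fields that is bounded in $L^2(\BR,\C^3)$ is bounded in
  $C^1$ on every smaller ball, by interior estimates for the Helmholtz
  equation.
  It is therefore totally bounded in $C(K,\C^3)$ by the Arzel\`a--Ascoli
  theorem.
\end{proof}

\begin{remark}[Far field operators]
  Plane waves of unit amplitude form a bounded set in $H(\curl;\BR)$.
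  Hence \eqref{eq:Asy} expands the kernel of the electric far field
  operator uniformly on $S^2\times S^2$.
  This gives the expansion of that operator in the Hilbert--Schmidt norm,
  on which the shape optimization in \cite[Sec.~4]{FGKR23} is
  based.~\hfill$\lozenge$
\end{remark}

\section*{Conclusions}
The asymptotic representation formula for thin metallic nanowires and the
explicit form of its polarization tensor follow from an energy bound and
one weak limit.
The geometry enters the limit only through \eqref{eq:DX}, and the ends of
the wire need no separate treatment.
The tangent is an eigenvector of the tensor with eigenvalue $1$ because
the tangential component of the limit field is constant and square
integrable on each normal plane, and therefore zero.
Like \cite[Thm.~2.3]{FGKR23}, the result gives no rate of convergence.
Our argument uses absorption and the fixed shape of the cross-section, so
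it does not replace the general theory of
\cite{AlbCap18,CapGriKno21,Gri11}, which also covers lossless and magnetic
inclusions of much more general shape.

\end{document}
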